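# Budget Allocation Beyond 1 − 1/e in Undirected Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** An advertiser divides a budget among the users of a social network. Each user accepts with a probability that depends on the amount offered, and those who accept start an independent cascade. Zhang *et al.* gave the approximation ratio $1-1/e-o(1)\approx0.632$ for concave utility functions. We raise the ratio to $0.7-\varepsilon$ on undirected networks, where each link has the same influence probability in both directions. Our algorithm is randomized and runs in polynomial time for each fixed $\varepsilon>0$. It also handles non-concave utilities, provided they are monotone, right-continuous, and can be evaluated and inverted. The same ratio follows for influence maximization on undirected networks, with or without node costs. The algorithm rounds a fractional solution within the clusters of a sampled live-edge graph. Its analysis uses a three-point inequality proved here and the recently established Kozma–Nitzan inequality.

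**Keywords** social network, budget allocation, influence maximization, approximation algorithm, percolation

## 1 Introduction

A viral advertising campaign has two stages. The advertiser first pays some users in the hope that they adopt a product, and the adopters then pass it on to their friends. Influence maximization [2] assumes that a paid user always adopts. Zhang *et al.* [1] studied a more realistic model, in which user $i$ accepts an amount $b_i$ with probability $F_i(b_i)$. For concave $F_i$, their main theorem gives the ratio $1-1/e-o(1)$ for a greedy algorithm that hands out the budget in small pieces.

On directed networks, influence maximization contains maximum coverage, so beating $1-1/e$ by a constant is NP-hard [2, 3]. Many social ties are mutual, however, and this hardness result does not apply to them. Khanna and Lucier [4] obtained the ratio $1-1/e+c$ for greedy seed selection on undirected networks, with an unspecified constant $c>0$.

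That guarantee does not carry over to budget allocation. A user who would adopt almost surely can look slightly worse, at every greedy step, than a neighbor whose returns diminish. In this paper we correct the marginal gains by a bonus for reliable adopters, and we pay for the bonus with a rounding procedure that avoids redundant seeds.

### 1.1 Our Results

All results concern the Independent Cascade (IC) model on undirected networks.

- We give a randomized $(0.7-\varepsilon)$-approximation for budget allocation with running time $(n/\varepsilon)^{O(\varepsilon^{-3})}$ (Theorem 1). It covers the concave utilities of [1]. It also covers monotone right-continuous utilities that can be evaluated and inverted.
- We show that the greedy algorithm of [1] cannot beat $1-1/e$ by a constant as the pieces get small, even with concave utilities and a single edge (Proposition 1).
- We obtain the ratio $0.7-\varepsilon$ for influence maximization under a cardinality constraint or arbitrary node costs (Corollary 1).

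To our knowledge, no constant ratio above $1-1/e$ was known for budget allocation on general undirected networks, and no explicit one has been published for the cardinality case. The gain is in the ratio only, since our algorithm is much slower than the greedy one.

### 1.2 Related Work

Probabilistic incentives go back to the general marketing strategies of Kempe *et al.* [2]. They were developed in [1], in continuous influence maximization [5], and in lattice influence maximization [6]. Soma *et al.* [7] obtained $1-1/e$ for submodular budget allocation on the integer lattice without assuming diminishing returns. Recent work on seed selection reaches $1-1/e-\varepsilon$ in nearly linear time [8].

For undirected networks, the closest work is [4]. Influence maximization remains APX-hard on such networks [4, 9]. In the Linear Threshold model, greedy selection gains no constant from undirectedness [10].

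Our analysis draws on percolation theory. Khanna and Lucier introduced three-point connection inequalities to this subject, and Gladkov [11] proved such an inequality by exploring a cluster. Our Lemma 3 is of the same kind. De Azevedo and Hennebelle [12] bounded adaptivity gaps by using Gladkov's inequality for weakly connected seeds and the Kozma–Nitzan inequality [13] for strongly connected ones. We use a similar division. They also report gaps in the three-point argument of [4], on which we do not rely.

Several other ingredients have earlier sources. Rounding within clusters and crediting a choice with the costs it saves both come from facility location [18, 19]. Revealing edges gradually is a localization scheme in the sense of [20], and the random set $Z$ in Algorithm 2 is a ghost field [21]. We use online gradient ascent [22], and we handle the budget by enumerating expensive items, much as in [23].

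### 1.3 Organization

Section 2 defines the model and states the main theorem. Section 3 develops the rounding procedure and a linear upper bound that matches it within the factor $0.7$. Section 4 turns these into an algorithm and proves the theorem. Section 5 concludes.

## 2 System Model

The network is an undirected graph $\mathcal G=(\mathcal N,\mathcal E)$ with $n\ge2$ users. Given a budget $B>0$, an allocation is a vector $\boldsymbol b\ge0$ with $\sum_i b_i\le B$.

### 2.1 Utility Model

User $i$ becomes an initial adopter with probability $F_i(b_i)$, independently of the others. Each $F_i:[0,B]\to[0,1]$ is nondecreasing and can be evaluated. We assume one of the following.

- **(U1)** Every $F_i$ is concave, as in [1].
- **(U2)** Every $F_i$ is right-continuous, and $\min\{b:F_i(b)\ge q\}$ can be queried for $q\le F_i(B)$.

Explicitly listed step functions satisfy (U2). Queries and arithmetic operations on real numbers have unit cost.

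### 2.2 Information Diffusion Model

**IC Model.** Edge $e$ transmits with probability $\mu_e$ in either direction. A cascade tries each edge at most once. We may therefore declare each edge *live* independently with probability $\mu_e$, and activate every user joined to an initial adopter by live edges.

We write $a\leftrightarrow b$ if a live path joins $a$ and $b$. The *cluster* of $a$ is $C_a=\{b:a\leftrightarrow b\}$. We also write $t^+=\max\{t,0\}$ and $\mathbb E[Y;\mathcal A]=\mathbb E[Y\mathbf 1_{\mathcal A}]$.

**Properties.** We use three known inequalities. They hold on every finite undirected graph with independent live edges.

**Fact 1** (Harris [16]). *Two increasing functions of the live edges have nonnegative covariance.*

**Fact 2** (van den Berg, Häggström and Kahn [17, Theorem 1.4]). *Conditioned on $a\not\leftrightarrow b$, an increasing function of $C_a$ and an increasing function of $C_b$ have nonpositive covariance.*

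**Fact 3** (Kozma–Nitzan inequality). *For a vertex $v$, a nonempty vertex set $H$ and an increasing function $h$ of vertex sets,*
$$\mathbb E[h(C_v);\,C_v\cap H\ne\emptyset]\ \ge\ \mathbb P(C_v\cap H\neq\emptyset)\,\min_{u\in H}\mathbb E[h(C_u)].$$

Fact 3 goes back to the conjectures of [13] and was proved in 2026. It is inequality (3) of [15], and it also follows from [14, Theorem 1] and Fact 1. These two preprints contain full proofs and describe the earlier AI-generated ones. Edge probabilities $0$ and $1$ are covered by continuity.

### 2.3 Problem Formulation

For a vector $\boldsymbol q$ of acceptance probabilities, the expected number of active users is
$$\Sigma(\boldsymbol q)=\sum_{v\in\mathcal N}\mathbb E\Big[1-\prod_{i\in C_v}(1-q_i)\Big].$$
We want to maximize $f(\boldsymbol b)=\Sigma(F_1(b_1),\dots,F_n(b_n))$ over all allocations. Let $OPT$ be the supremum, which we may assume is positive.

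**Theorem 1.** *Consider the IC model on an undirected network, with utilities satisfying (U1) or (U2). For every $\varepsilon\in(0,0.7)$, a randomized algorithm running in time $(n/\varepsilon)^{O(\varepsilon^{-3})}$ returns an allocation $\boldsymbol b$ such that*
$$f(\boldsymbol b)\ge(0.7-\varepsilon)\,OPT$$
*with probability at least $1-1/n$. The allocation always respects the budget.*

## 3 Budget Allocation in Undirected Networks

We first show why a new algorithm is needed, and reduce the problem to selecting vertices with costs. We then round fractional selections and bound the optimum by the rounded value plus a linear term.

### 3.1 Limits of the Greedy Algorithm

The DiscreteGreedy algorithm of [1] cuts the budget into $m$ equal pieces. It gives each piece to the user with the largest marginal gain.

**Proposition 1.** *For every $m\ge2$ there is an undirected instance with concave utilities on which DiscreteGreedy has ratio at most $(1-1/e)/(1-1/m)$.*

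*Proof.* Join two users by an edge of probability $1$. Let $B=1$, $F_1(b)=(1-1/m)b$ and $F_2(b)=1-e^{-b}$. While $b_1=0$, giving a piece to user 1 multiplies the probability that nobody adopts by $1-1/m+1/m^2$. Giving it to user 2 multiplies that probability by the smaller factor $e^{-1/m}$. So user 2 receives every piece, and the spread is $2(1-1/e)$. Paying user 1 instead yields $2(1-1/m)$. □

Adding isolated users with zero utility gives the same bound for any $n$.

### 3.2 Reduction to Offers

We extend $\mathcal G$ to an undirected graph $\mathcal G^+$ with vertex set $V\supseteq\mathcal N$. The new vertices are called *offers*, and offer $a$ has a cost $c_a\in[0,B]$. For $S\subseteq V$, let
$$\sigma(S)=\sum_{v\in\mathcal N}\mathbb P(C_v\cap S\ne\emptyset).$$
A set of offers is *feasible* if its total cost $c(S)$ is at most $B$. Let $OPT^*$ be the largest value of $\sigma$ on a feasible set.

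**Lemma 1.** *For every integer $k\ge2$, we can construct in time polynomial in $n$ and $k$ an instance with $|V|=O(kn^3)$ and $OPT^*\ge1/(kn)$ that has the following property. Any feasible $S$ with $\sigma(S)\ge\alpha\,OPT^*$ yields an allocation of spread at least $\alpha(1-1/k)^2OPT$.*

*Proof.* We first give each user a finite list of amounts, at a loss of a factor $1-1/k$.

Under (U1), list the multiples of $B/(kn)$ up to $B$. Scale any allocation by $1-1/k$ and round each amount up to the list. The result is within budget. By concavity, each acceptance probability keeps at least a $1-1/k$ fraction of its value. So does the spread, because $\Sigma$ is monotone and $t\mapsto\Sigma(t\boldsymbol q)$ is concave.

Under (U2), let $\rho=\max_iF_i(B)\le OPT$. List the least amounts at which $F_i$ reaches the positive multiples of $\rho/(kn^2)$. Rounding an allocation down lowers each acceptance probability by at most $\rho/(kn^2)$. The spread therefore falls by at most $\rho/k$.

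Next, suppose that all listed probabilities are below $1/(kn)$. Multiply them by the factor $t>1$ that makes the largest equal to $1/(kn)$. Since $\sum_i tq_i\le1/k$, we have
$$(1-1/k)\,t\,\Sigma(\boldsymbol q)\le\Sigma(t\boldsymbol q)\le t\,\Sigma(\boldsymbol q).$$
This loses one more factor $1-1/k$, and in all cases the optimum is now at least $1/(kn)$.

Finally, let $q_1\ge q_2\ge\cdots$ be the positive listed probabilities of user $i$, and put $q_0=1$. Attach a path $i,u_1,u_2,\dots$ whose $j$-th edge has probability $q_j/q_{j-1}$. The cost of $u_j$ is the corresponding amount. Then $\mathbb P(i\leftrightarrow u_j)=q_j$, and different paths are independent. On each path, only the selected offer nearest to $i$ matters. Selecting offers is thus equivalent to paying listed amounts. A user with no selected offer is paid $0$, which can only help. □

From now on, clusters are taken in $\mathcal G^+$ unless stated otherwise. Table 1 lists the notation.

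**Table 1.** Notations

| Symbol | Description |
|---|---|
| $x\in[0,1]^V$ | Fractional selection, with mass $x(C)=\sum_{a\in C}x_a$ |
| $\tau_{ab}$ | $\mathbb P(a\leftrightarrow b)$ in $\mathcal G^+$ |
| $\phi_{ab}$ | $(2\tau_{ab}-3/8)^+$ |
| $\Phi(C)$ | $\sum_{a,b\in C}x_ax_b\phi_{ab}$, over ordered pairs including $a=b$ |
| $\delta_a$ | $\mathbb E[1-e^{-(x(C_a)-1)^+}]$ |
| $\theta,\ \lambda$ | The constants $0.74$ and $0.435$ |

### 3.3 ClusterRound Algorithm

Two seeds in the same cluster are redundant. Algorithm 1 samples one live-edge graph and spreads the seeds evenly over its clusters.

**Algorithm 1.** *ClusterRound*$(x)$

1. Sample a live-edge graph of $\mathcal G^+$.
2. For each cluster $D$ of mass $M=x(D)>0$, create $\lfloor M\rfloor$ draws of size $1$ and one draw of size $M-\lfloor M\rfloor$.
3. Perform all draws independently. A draw of size $r$ in $D$ picks $a\in D$ with probability $rx_a/M$, and picks nothing with probability $1-r$.
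4. Return the set $S$ of picked vertices.

Whatever graph is sampled, vertex $a$ is picked $x_a$ times in expectation. For a fixed set $C$, let $g(C)=\mathbb P(S\cap C\ne\emptyset)$. The expected value of the output is
$$R(x)=\mathbb E[\sigma(S)]=\sum_{v\in\mathcal N}\mathbb E[g(C_v)].$$

**Lemma 2.** *Let $C\subseteq V$ and $z=x(C)$. Then $g(C)\ge1-e^{-z}$. If $\delta_a\le3/16$ for all $a\in C$, then*
$$e^zg(C)\ge e^z-1-(z-2)^++\tfrac\lambda2\,\Phi(C).\tag{1}$$

*Proof.* Assume $z>0$ and fix the sampled graph. Let $y_j$ be the probability that draw $j$ hits $C$. Then $\sum_jy_j=z$, and $C$ is missed with probability $\prod_j(1-y_j)\le e^{-z}$. This proves the first claim.

Put $s=\sum_jy_j^2\le z$. We show that
$$e^z\prod_j(1-y_j)\le1-s/2+(z-2)^+.\tag{2}$$
Let $z\le2$. We may assume that every $y_j<1$. Jensen's inequality with weights $y_j/z$ gives $\sum_jy_j^{\ell+1}\ge s^\ell/z^{\ell-1}$. Hence
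$$-\ln\Big(e^z\prod_j(1-y_j)\Big)=\sum_{\ell\ge1}\frac{\sum_jy_j^{\ell+1}}{\ell+1}\ge\sum_{\ell\ge1}\frac{s^\ell}{\ell\,2^\ell}=-\ln(1-s/2).$$
For $z>2$, apply this bound to the numbers $2y_j/z$. Since $(1-y)e^y$ is decreasing on $[0,1]$, the left side of (2) is at most $1-2s/z^2$. Moreover, $s/2-2s/z^2\le z/2-2/z\le z-2$. This proves (2).

It remains to bound $\mathbb E[s]$. We have $s=\sum_D\kappa(x(D))\,x(C\cap D)^2$, summed over the sampled clusters of positive mass, where
$$\kappa(M)=\frac{\lfloor M\rfloor+(M-\lfloor M\rfloor)^2}{M^2}.$$
We claim that $\kappa(M)\ge0.87\,e^{-(M-1)^+}$. For $M\le1$ we have $\kappa(M)=1$. For $M\ge2$, Cauchy–Schwarz gives $\kappa(M)\ge1/(M+1)$, and $e^{M-1}/(M+1)\ge e/3>0.87$.

For $M=1+t$ with $0\le t\le1$, the cubic Taylor bound for $e^t$ gives
$$(1+t^2)e^t-0.87(1+t)^2\ge w(t):=0.13-0.74t+0.63t^2+\tfrac76t^3+\tfrac12t^4.$$
Here $w(0.3)=0.00025$, $w'(0.3)=0.007$ and $w''\ge1.26$. Thus $w\ge0.00025-0.007^2/2.52>0$, and the claim follows.

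Consequently,
$$\mathbb E[s]=\sum_{a,b\in C}x_ax_b\,\mathbb E[\kappa(x(C_a));\,a\leftrightarrow b]\ge0.87\sum_{a,b\in C}x_ax_b(\tau_{ab}-\delta_a)^+\ge\lambda\Phi(C).$$
Averaging (2) proves (1). □

### 3.4 Bonuses from Cluster Exploration

Fix an induced subgraph $\mathcal G'$ of $\mathcal G^+$, a vertex $v$ of $\mathcal G'$, and an accuracy $\eta\in(0,1/6)$. Add a root $r$, joined to $v$ by an edge of probability $1/2$. Let $C$ be the set of vertices other than $r$ that are connected to $r$. Thus $C$ is empty with probability $1/2$, and otherwise it is the cluster of $v$ in $\mathcal G'$. Write $z=x(C)$ and $I_a=\mathbf 1\{a\in C\}$.

**Exploration.** A *state* consists of a set $A\ni r$ of reached vertices and a probability $\pi_e$ for each *boundary edge*, meaning an edge with exactly one endpoint in $A$. A state defines a law for $C$: contract $A$ into the root, use $\pi_e$ on the boundary, and keep the original probabilities on edges disjoint from $A$. Initially $A=\{r\}$.

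A *step* chooses a boundary edge with $\pi_e>0$ and a value $\pi'\in[\pi_e,1]$. It replaces $\pi_e$ by $\pi'$ with probability $\pi_e/\pi'$, and by $0$ otherwise. If the new value is $1$, the outer endpoint joins $A$, and the new boundary edges start with their original probabilities. When no step is possible, we set $C=A\setminus\{r\}$.

The probability of any event is affine in $\pi_e$. So the law before a step is the average of the laws after it. Conditioned on the history, $C$ therefore has the law of the current state.

Our exploration takes the edges in a fixed order of priority and uses $\pi'=\min\{1,\pi_e+\eta\}$. It has $O(|V|^2/\eta)$ steps. Each step raises the conditional probability $p_a$ of $a\in C$ by at most $\eta$.

**Marks.** Initially and after each step, we estimate every $p_a$ within $\eta$ by simulation with fresh randomness. We *mark* $a$ the first time its estimate is at least $1/2-2\eta$. Until Section 4 we assume that all estimates have their stated accuracy; formally, an inaccurate estimate is replaced by the true value.

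Initially $p_a\le1/2$, and $p_a<1/2-\eta$ whenever $a$ is left unmarked. It follows that every vertex of $C$ is eventually marked, and that
$$1/2-3\eta\le p_a\le1/2\quad\text{at the time }a\text{ is marked.}\tag{3}$$
Let $X_a=2I_a-1$ if $a$ is ever marked, and $X_a=0$ otherwise. The *score* of $a$ is
$$\Gamma_a=\theta I_a+\lambda zX_a.$$
The second term is the bonus. Roughly, it measures how much mass comes with $a$ at the moment when $a$ has an even chance of being reached.

The first step of the analysis shows that two vertices which tend to be reached together must be well connected to each other.

**Lemma 3.** *In every state with $\min\{p_a,p_b\}\le1/2$,*
$$\mathbb P(I_a=I_b=1)-\mathbb P(I_a\ne I_b)\le\phi_{ab}\,\mathbb P(I_a=I_b=1).\tag{4}$$

*Proof.* Write $\tau=\tau_{ab}$. We may assume $\tau<1$, since otherwise $\phi_{ab}>1$. Let $Q,d_a,d_b,\nu$ be the probabilities that $C$ contains both vertices, only $a$, only $b$, and neither. Put $d=d_a+d_b$ and $\Delta=Q-d$. Inequality (4) is trivial if $\Delta\le0$. If $\Delta>0$, put $y=\Delta/Q$; it then suffices to show that
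$$\tau\ge3/16+y/2.\tag{5}$$

We begin with two bounds for states with $\nu>0$, in which $a,b\notin A$. Let $\mathcal F$ be the event that a live path avoiding $A$ joins $a$ and $b$. Such a path uses only original edge probabilities, so $\mathbb P(\mathcal F)\le\tau$. Let $s=\mathbb P(\mathcal F,\,I_a=I_b=0)$. Fact 1 gives $s\le\tau\nu$.

On the complement of $\mathcal F$, the clusters of $a$ and $b$ in $\mathcal G'-A$ are disjoint. Given these clusters, each attaches to $A$ independently, with a probability that increases with the cluster. By Fact 2, $I_a$ and $I_b$ have nonpositive covariance conditioned on the complement of $\mathcal F$. Since $I_a=I_b$ on $\mathcal F$, this gives
$$d_ad_b\ge(Q-\tau+s)(\nu-s).$$
If $Q-\tau\le\nu-s$, the right side is at least $(Q-\tau)\nu$. Otherwise it is at least $\nu(\nu-s)$. Using $s\le\tau\nu$, we obtain
$$d_ad_b\ge\nu\min\{Q-\tau,\ (1-\tau)\nu\}.\tag{6}$$
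We also have
$$d_ad_b\ge\nu(1-\tau)(Q-\tau),\tag{7}$$
which follows from the same display if $Q\ge\tau$ and is trivial otherwise.

The hypothesis on $p_a,p_b$ is needed only in the last of the following three cases.

*Case 1: $\nu=1/4$.* Let $\Delta>0$. Then $Q=3/4-d$ and $d<3/8$. From (6) and $d^2\ge4d_ad_b$,
$$\tau\ge\min\{3/4-d-d^2,\ 1-4d^2\}=3/4-d-d^2.$$
Since $y/2=1/2-2d/(3-4d)$,
$$\frac34-d-d^2-\frac3{16}-\frac y2=\frac{(d-1/4)^2(4d+3)}{3-4d}\ge0.$$
This proves (5).

*Case 2: $\nu>1/4$.* For this proof only, continue from the given state with different steps. Each time, take $\pi'$ to be the least value that makes $\nu=1/4$, or $1$ if there is no such value. Stop when $\nu=1/4$. Since $\nu$ is continuous and nonincreasing in $\pi_e$, it never falls below $1/4$.

After finitely many steps, either $\nu=1/4$, or $C$ is determined and $\nu=1$. Inequality (4) holds in both kinds of state. It is linear in the law of $C$, so it holds in the given state.

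*Case 3: $\nu<1/4$.* Let $\Delta>0$, and say $p_b=Q+d_b\le1/2$. Then $\Delta=2Q-1+\nu\le\nu-2d_b$. In particular $\nu>0$.

We have $Q=(1-\nu)/(2-y)>3/8$ and $d=(1-\nu-\Delta)/2$. Also $d_b\le(\nu-\Delta)/2\le d/2$. Therefore
$$d_ad_b=d_b(d-d_b)\le(\nu-\Delta)(1-2\nu)/4.$$
Moreover, $1\ge\Delta/\nu=yQ/\nu\ge3y/(2-y)$, so $y\le1/2$. Substituting in (7) gives
$$(2-y)(1-\tau)(Q-\tau)\le(1-2y)(1-2\nu)/2.\tag{8}$$
Put $\tau_0=3/16+y/2$ and consider
$$(1-\tau_0)\big(1-\nu-(2-y)\tau_0\big)-(1-2y)(1-2\nu)/2.$$
This expression is affine in $\nu$. Its values at $\nu=0$ and $\nu=1/4$ are
$$\frac{2+7y+208y^2-64y^3}{256}\qquad\text{and}\qquad\frac{14-89y+208y^2-64y^3}{256}.$$
Both are positive for $0\le y\le1/2$. For the second, the numerator is at least $14-89y+176y^2$, which has negative discriminant.

Hence $Q>\tau_0$, and (8) fails when $\tau$ is replaced by $\tau_0$. The left side of (8) is decreasing in $\tau$ on $[0,\tau_0]$, so (8) forces $\tau>\tau_0$. This proves (5). □

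We can now bound the total bonus of the fractional selection.

**Lemma 4.** $\ \mathbb E\big[z\sum_ax_aX_a\big]\le\frac12\,\mathbb E[z^2+\Phi(C)]$.

*Proof.* Let $J$ indicate that both $a$ and $b$ are eventually marked. Every vertex of $C$ is marked, so
$$X_aI_b+X_bI_a=I_aI_b+J\big(I_aI_b-\mathbf 1\{I_a\ne I_b\}\big).$$
Condition on the history at the later of the two marks. By (3), Lemma 3 applies to the state at that time. Hence
$$\mathbb E[X_aI_b+X_bI_a]\le(1+\phi_{ab})\,\mathbb E[I_aI_b].$$
Multiply by $x_ax_b/2$ and sum over all ordered pairs. □

The next lemma shows that the scores are large enough to bound the value of any set. Define
$$T(z)=e^z-1-\theta z-\tfrac\lambda2z^2-(z-2)^+.$$

**Lemma 5.** *For every $O\subseteq V$,*
$$0.7\,\mathbb E[e^z;\,C\cap O\ne\emptyset]\le\mathbb E\Big[T(z)+\sum_{o\in O}\Gamma_o\Big]+6\eta|V|^2.$$

*Proof.* Put $U(z)=T(z)-0.7e^z$ and $\xi=0.0236$. We need the following bounds for $z\ge0$:
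$$\begin{aligned}&T\ge0,&&T-\lambda z\ge-\xi,&&T-2\lambda z\ge-0.24,\\&U+\lambda z\ge\xi-\theta,&&U+\lambda z/2\ge-0.96,&&U\ge-1.31.\end{aligned}\tag{9}$$
The first follows from $e^z\ge1+z+z^2/2$ and $(z-2)^+\le z^2/8$.

For the others, consider $h(z)=\gamma e^z-\omega z-\lambda z^2/2$ with $0<\gamma<\omega$. Its derivative is convex and is negative at $0$. If $\gamma e^{\bar z}\ge\omega+\lambda\bar z$, the minimizer $z^*$ of $h$ on $[0,\infty)$ lies in $[0,\bar z]$. It satisfies $h(z^*)=q(z^*)$, where $q(t)=\omega+(\lambda-\omega)t-\lambda t^2/2$. As $q$ is concave, $h\ge\min\{\omega,q(\bar z)\}$. Table 2 gives six instances.

**Table 2.** Lower Bounds on $h$

| $\gamma$ | $\omega$ | $\bar z$ | $\gamma e^{\bar z}$ exceeds | $\omega+\lambda\bar z$ | $h$ is at least |
|---|---|---|---|---|---|
| 1 | 1.175 | 0.25 | 1.2840 | 1.28375 | 0.9764 |
| 1 | 1.61 | 0.64 | 1.896 | 1.8884 | 0.76 |
| 0.3 | 0.305 | 0.731 | 0.6231 | 0.622985 | 0.2836 |
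| 0.3 | 0.5225 | 1.3 | 1.100 | 1.088 | 0.04 |
| 0.3 | 0.74 | 1.6 | 1.485 | 1.436 | −0.31 |
| 0.3 | 1.74 | 2.2 | 2.707 | 2.697 | −2.19 |

For $z\le2$, the five remaining left sides in (9) equal $h-1$ for the first five rows, in order. For $z\ge2$, the last row gives $U=h+1\ge-1.19$. This implies all five bounds, because $\lambda z\ge0.87$ and $0.7e^z-2\lambda z>3$. Thus (9) holds.

Now list the marked vertices of $O$ as $o_1,o_2,\dots$ in the order of marking, with ties broken by a fixed order. Abbreviate $I_j=I_{o_j}$ and $X_j=X_{o_j}$, and set both to $0$ if $o_j$ does not exist. Let $N=|C\cap O|$, $N_1=N-I_1$ and $N_2=N_1-I_2$. Define
$$Y_1=\begin{cases}\xi,&N_1=0,\\ \frac14+\lambda z,&N_1\ge1,\end{cases}\qquad Y_2=\begin{cases}\frac14+\frac12\lambda zI_1,&N_2=0,\\ \frac12\theta+\lambda z,&N_2\ge1,\end{cases}$$
and $Y_j=\lambda z$ for $j\ge3$.

When $o_j$ is marked, $o_1,\dots,o_j$ are known. Given these vertices, $Y_j$ is an increasing function of $C$ with values in $[0,|V|]$. Apply Fact 1 in the state at that time. By (3), the conditional mean of $X_j$ is at least $-6\eta$, so
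$$\mathbb E[X_jY_j]\ge-6\eta|V|.\tag{10}$$
It therefore suffices to prove that the following quantity is nonnegative in every outcome:
$$D=T(z)+\theta N-0.7e^z\mathbf 1\{N\ge1\}+X_1(\lambda z-Y_1)+X_2(\lambda z-Y_2).$$
Table 3 covers all outcomes, and each entry is nonnegative by (9).

**Table 3.** Values of $D$

| Marked vertices of $O$ | Outcome | $D$ |
|---|---|---|
| None | $N=0$ | $T$ |
| One | $I_1=0$ | $T-\lambda z+\xi$ |
| One | $I_1=1$ | $U+\lambda z+\theta-\xi$ |
| At least two | $(I_1,I_2,N_2)=(0,0,0)$ | $T-2\lambda z+0.2736$ |
| At least two | $(I_1,I_2,N_2)=(1,0,0)$ | $U+\lambda z/2+0.9664$ |
| At least two | $(I_1,I_2,N_2)=(0,1,0)$ | $U+\lambda z+\theta$ |
| At least two | $(I_1,I_2,N_2)=(1,1,0)$ | $U+\lambda z/2+0.98$ |
| At least two | $N_2\ge1$ | at least $U+1.36$ |

In the last row,
$$D=U+\theta N_2+(\theta I_1-X_1/4)+\theta(I_2-X_2/2)\ge U+\theta+1/4+\theta/2.$$
Adding $\sum_jX_jY_j$ to $D$ and using (10) proves the lemma. □

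### 3.5 A Linear Upper Bound

Algorithm 2 combines the scores of all users into one vector. It treats separately the vertices whose clusters often have mass above $1$, because (1) does not apply to them.

**Algorithm 2.** *Direction*$(x,\eta)$

1. Estimate each $\delta_u$ within $0.001$. Let $H$ be the set of vertices whose estimate is at least $0.186$.
2. Set $\beta=0$, and do Steps 3 to 5 for each user $v$.
3. Sample $C_v$. If $C_v\cap H\ne\emptyset$ and $x(C_v)\le1$, add $0.7$ to $\beta_a$ for every $a\in C_v$.
4. Let $Z$ contain $H$, and contain each other vertex $u$ independently with probability $1-e^{-x_u}$. Sample a new live-edge graph, and let $K$ be the union of its clusters that meet $Z$.
5. If $v\notin K$, run a fresh exploration from $v$ in $\mathcal G^+-K$, and add $2\Gamma_a$ to $\beta_a$ for every $a$.
6. Return $\beta$.

**Theorem 2.** *For every $x\in[0,1]^V$, the output of Algorithm 2 satisfies $|\beta_a|\le4|V|^2$ for all $a$. If the estimates have their stated accuracy, then for every $O\subseteq V$,*
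$$0.7\,\sigma(O)\le R(x)+\langle\mathbb E[\beta],\mathbf 1_O-x\rangle+12\eta|V|^3.\tag{11}$$

*Proof.* Each user changes $\beta_a$ by at most $0.7+2(\theta+\lambda|V|)\le4|V|$, which gives the first claim.

Fix $H$. We have $\delta_u\ge0.185$ for $u\in H$, and $\delta_u\le3/16$ for $u\notin H$. Fix a user $v$, and let $\mathcal H$ be the event $C_v\cap H\ne\emptyset$. Let $\beta'$ and $\beta''$ be the contributions of $v$ in Steps 3 and 5. Define
$$\Psi(C)=0.7\cdot\mathbf 1\{C\cap O\ne\emptyset\}-g(C).$$

*Clusters that meet $H$.* Write $z=x(C_v)$. We have
$$\mathbf 1\{C_v\cap O\ne\emptyset\}\le\min\{1,z\}+\mathbf 1\{z\le1\}\,(|C_v\cap O|-z).$$
By Lemma 2, and by concavity on $[0,1]$,
$$g(C_v)-0.7\min\{1,z\}\ \ge\ 1-e^{-z}-0.7\min\{1,z\}\ \ge\ 0.3-e^{-\max\{1,z\}}.$$
The last expression is an increasing function of $C_v$. For $u\in H$, the expectation of this function at $C_u$ is
$$0.3-(1-\delta_u)/e\ge0.3-0.815/e>0.$$
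By Fact 3, its expectation at $C_v$ restricted to $\mathcal H$ is nonnegative. Therefore
$$\mathbb E[\Psi(C_v);\mathcal H]\le\langle\mathbb E[\beta'],\mathbf 1_O-x\rangle.\tag{12}$$
This is trivial if $H$ is empty.

*Clusters that avoid $H$.* Fix $K$ with $v\notin K$. Let $C$ be the result of the exploration in Step 5, and now write $z=x(C)$. Since $H\subseteq K$, inequality (1) applies to $C$. It reads
$$e^zg(C)\ge T(z)+\theta z+\tfrac\lambda2\big(z^2+\Phi(C)\big).$$
By Lemma 4,
$$\mathbb E[e^zg(C)\mid K]\ge\mathbb E\Big[T(z)+\sum_ax_a\Gamma_a\ \Big|\ K\Big].$$
Subtracting this from Lemma 5 gives
$$\mathbb E[e^z\Psi(C)\mid K]\le\langle\mathbb E[\Gamma\mid K],\mathbf 1_O-x\rangle+6\eta|V|^2.\tag{13}$$

In the live-edge graph of Step 4, the edges outside $K$ are, given $K$, independent with their original probabilities. Given that graph, $v\notin K$ has probability $e^{-x(C_v)}$ if $C_v$ avoids $H$, and probability $0$ otherwise. The root edge contributes a factor $1/2$, and $\Psi(\emptyset)=0$. Hence
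$$2\,\mathbb E[e^z\Psi(C);\,v\notin K]=\mathbb E[\Psi(C_v);\mathcal H^c].$$
Averaging (13) over $K$ now yields
$$\mathbb E[\Psi(C_v);\mathcal H^c]\le\langle\mathbb E[\beta''],\mathbf 1_O-x\rangle+12\eta|V|^2.\tag{14}$$
Add (12) and (14), sum over the users, and average over $H$. □

## 4 Polynomial-Time Algorithm

Theorem 2 says that either $x$ already rounds well, or $\mathbb E[\beta]$ points from $x$ toward the optimum. We follow these directions and then enforce the budget.

### 4.1 BonusAscent Algorithm

Let $k=\lceil10/\varepsilon\rceil$ and apply Lemma 1. Set $\eta=1/(16k^2n|V|^3)$ and $M=\eta^{-2}$.

A *guess* consists of a set $L$ of $k^3-k^2$ offers and an offer cost $\bar c$ such that $c(L)+k^2\bar c\le B$. For each guess, put
$$B'=B-c(L),\qquad W=(1-1/k)(B'-k^2\bar c).$$
Let $\mathcal P$ be the set of $x\in[0,1]^V$ that satisfy two conditions:

- $x$ is supported on $L$ and on offers of cost at most $\bar c$;
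- $\sum_{a\notin L}c_ax_a\le W$, where the sum is over offers.

**Algorithm 3.** *BonusAscent*

1. Record every feasible set of at most $k^3$ offers as a candidate.
2. For each guess, run $\lceil k\ln(2n)\rceil$ independent trials of Steps 3 and 4.
3. Set $x^1=0$. For $t=1,\dots,M$, compute $\beta^t=\mathit{Direction}(x^t,\eta)$. Let $x^{t+1}$ be the Euclidean projection of $x^t+\beta^t/(4|V|^2\sqrt M)$ onto $\mathcal P$.
4. Choose $t$ uniformly from $\{1,\dots,M\}$, and let $S=\mathit{ClusterRound}(x^t)$. Record $S\cup L$ if it is feasible.
5. Estimate the value of every candidate within $1/(k^2n)$. Return the allocation given by the best one.

### 4.2 Analysis

*Proof of Theorem 1.* Let $S^*$ be an optimal set of offers. If $|S^*|\le k^3$, it is recorded in Step 1. Assume that $|S^*|>k^3$.

*A good guess.* Split the $k^3$ most expensive members of $S^*$ into $k$ blocks of size $k^2$. Let $\bar c$ be the smallest cost among these members. In any live-edge graph, a given user is lost by the removal of at most one of the blocks. So removing some block leaves a set $O$ with $\sigma(O)\ge(1-1/k)OPT^*$.

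Let $L$ be the union of the other blocks. The removed block costs at least $k^2\bar c$, so $(L,\bar c)$ is a guess and $x^*=(1-1/k)\mathbf 1_O$ lies in $\mathcal P$. Consider one trial for this guess, at first with accurate estimates.

*The fractional solution.* We use the standard argument of [22]. Let $\zeta=1/(4|V|^2\sqrt M)$. Projection does not increase the distance to $x^*$, so
$$2\zeta\langle\beta^t,x^*-x^t\rangle\le\|x^t-x^*\|^2-\|x^{t+1}-x^*\|^2+\zeta^2\|\beta^t\|^2.$$
Since $\|x^*\|^2\le|V|$ and $\|\beta^t\|^2\le16|V|^5$, summing gives
$$\frac1M\sum_t\langle\beta^t,x^*-x^t\rangle\le\frac{4|V|^3}{\sqrt M}=4\eta|V|^3.$$
Apply (11) at $x^t$ to $O$ and to the empty set, with weights $1-1/k$ and $1/k$. Averaging over $t$ yields
$$\mathbb E[\sigma(S)]\ge0.7(1-1/k)\sigma(O)-16\eta|V|^3\ge\big(0.7(1-1/k)^2-1/k\big)OPT^*.\tag{15}$$

*The budget.* Condition on $x^t$ and on the graph sampled by Algorithm 1. Let $\Xi$ be the total cost of the picks outside $L$, counted with multiplicity. It is a sum of independent variables in $[0,\bar c]$. Its mean is at most $W$, and its variance is at most $\bar cW$.

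The set $S\cup L$ is feasible whenever $\Xi\le B'$. If $W=0$, this holds almost surely. Otherwise put $\Lambda=B'-W$. Then $\Lambda\ge W/k+k^2\bar c$, so $\Lambda^2\ge4k\bar cW$. On the event $\Xi>B'$, the variable $\Xi$ exceeds its mean by more than $\Lambda$. Therefore
$$\mathbb P(\Xi>B')\le\frac1{4k},\qquad\mathbb E[\Xi;\,\Xi>B']\le\frac W{4k}+\frac{\bar cW}{\Lambda}\le\frac B{4k}.$$

Start with the singletons of $S\setminus L$, and merge two sets whenever their union is feasible. This partitions $S\setminus L$ into at most $1+2\Xi/B$ feasible sets. Since $L$ is feasible and $\sigma$ is subadditive,
$$\sigma(S\cup L)\le(2+2\Xi/B)\,OPT^*.$$
Discarding infeasible outcomes thus loses at most $OPT^*/k$ in expectation.

*Estimation errors and repetition.* A trial makes polynomially many estimates of means of $[0,1]$-valued variables, each to inverse-polynomial accuracy. By Hoeffding's inequality, polynomially many samples make all of them accurate with probability at least $1-1/k$. The actual trial then coincides with the one just analyzed.

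Give value $0$ to a trial that records nothing. By (15) and the two losses above, a trial has expected value at least $(0.7-5/k)OPT^*$. Its value never exceeds $OPT^*$, so it reaches $(0.7-6/k)OPT^*$ with probability at least $1/k$. Some trial does so with probability at least $1-1/(2n)$.

In either case for $|S^*|$, use enough samples in Step 5 to make all its estimates accurate with probability at least $1-1/(2n)$. That step then loses at most $2\,OPT^*/k$. By Lemma 1, the returned allocation has spread at least
$$(0.7-8/k)(1-1/k)^2\,OPT\ge(0.7-\varepsilon)\,OPT.$$
Every candidate is feasible, so the budget is always respected.

*Time Complexity.* There are $|V|^{O(k^3)}$ guesses and candidates. Each trial takes time polynomial in $n$ and $k$; in particular, projection onto a box intersected with one half-space can be done by sorting. As $|V|=O(kn^3)$, the total time is $(n/\varepsilon)^{O(\varepsilon^{-3})}$. □

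### 4.3 Extensions

**Corollary 1.** *For every fixed $\varepsilon>0$, influence maximization in the IC model on undirected networks has a randomized polynomial-time $(0.7-\varepsilon)$-approximation. This holds under a cardinality constraint, and under a budget constraint with arbitrary nonnegative node costs.*

*Proof.* For a user of cost $c_i$, take $F_i(b)=\mathbf 1\{b\ge c_i\}$. These utilities satisfy (U2). Unit costs give the cardinality constraint. □

The corollary also shows that the restriction to undirected networks is necessary. An extension of Theorem 1 to directed networks would contradict the hardness of maximum coverage [3], unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Conclusions

We showed that budget allocation in the IC model on undirected networks can be approximated within $0.7-\varepsilon$ in randomized polynomial time for each fixed $\varepsilon$. The result holds for concave utilities, and for monotone right-continuous utilities that can be inverted. The algorithm gives a bonus to offers that are firmly attached to the rest of a cluster, and correlated rounding recovers enough value to pay for it.

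Two questions remain. We do not know the best possible ratio, which lies below $1$ by the APX-hardness of the problem [4, 9]. The running time is also far from practical, and we have made no experimental evaluation. It would be useful to beat $1-1/e$ with an algorithm that scales to large networks.
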